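# Probabilistic bounded reachability in polynomial time for semialgebraic hybrid systems with nondegenerate noise in fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the probability that a stochastic hybrid system becomes unsafe within $k$ jumps and time $T$. The flows are polynomial stochastic differential equations with nondegenerate noise, and may depend on bounded random and nondeterministic parameters. Invariants are bounded and semialgebraic, and resets and state-dependent jump probabilities are semialgebraic. No smoothness, transversality or robustness is required of these data. Fix $k$, the dimension, the number of parameters, and a bound on the magnitude and ellipticity of the flow coefficients. We prove that a single deterministic algorithm then encloses the infimum and supremum of the reachability probabilities in intervals of length $2^{-n}$. Its running time is polynomial in $n$ and in the size of the system, including the number and degrees of its polynomials. In particular, the Dirichlet problem with a semialgebraic domain and boundary function as input is solvable in polynomial time in every fixed dimension. Reachability becomes #P-hard if the dimension or $k$ may grow. The main tool is a holomorphic bi-Lipschitz isotopy theorem for algebraic hypersurfaces, with bounds polynomial in the degree.

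## 1 Introduction

A finite Markov chain can be verified to any accuracy at little cost: $n$ digits of a reachability probability take time polynomial in $n$ and in the size of the chain. Safety requirements often concern very small probabilities, so one would like the same guarantee for models with continuous state.

Shmarov and Zuliani [24] took finite-state accuracy as their benchmark. They combined validated integration with $\delta$-complete decision procedures [10] to enclose bounded reachability probabilities of hybrid systems with random and nondeterministic parameters. They left stochastic differential equations (SDEs) and state-dependent probabilistic jumps for future work. For such models, grids and sampling cost a power of $1/\epsilon$ to reach error $\epsilon$. Faster numerical methods need detailed knowledge of the singularities of the solution, and a guard given by polynomial inequalities can have edges, cusps, tangencies and exponentially thin parts.

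We show that, under nondegenerate noise, these singularities can be located and resolved in polynomial time. Our contributions are the following:

- we give an algorithm for bounded reachability that is polynomial in the number of digits *and in the size of the semialgebraic system*, once the dimension, the numbers of jumps and parameters, and a bound on the SDE coefficients and their ellipticity are fixed (Theorem 13);
- we prove that a generic point can be dragged along a complex arc by bi-Lipschitz maps that preserve a given hypersurface and depend holomorphically on the arc parameter, with polynomial bounds in fixed dimension (Theorem 6);
- we show that neither the dimension nor the number of jumps can be part of the input, unless all #P functions are computable in polynomial time (Proposition 16).

**Related Work.** Hybrid systems with SDE flows and forced jumps were formalised in [15]. Existing methods for stochastic hybrid systems and stopped diffusions include finite abstraction [1], statistical model checking [28], Euler schemes [12] and moment relaxations [14]. These works give statistical guarantees, convergence, or algebraic rates. The walk on spheres produces each sample quickly [5], but averaging needs about $\epsilon^{-2}$ samples. The algorithm of [6] for planar Dirichlet problems uses polynomial space and exponential time. With arbitrary polynomial-time computable data, Poisson's equation is #P-hard even on a ball [16].

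Exponential convergence of $hp$ finite elements is known for curvilinear polygons [2] and for classes of three-dimensional polyhedra [22], with constants that depend on the domain. The volume of a fixed compact basic semialgebraic set is computable in time almost linear in the number of digits [18]. In our result the geometry is arbitrary semialgebraic data and belongs to the input.

Generic bi-Lipschitz triviality is due to Mostowski [19]; see [27] for real definable families. Parusiński and Păunescu [20] construct trivialisations that are analytic in the parameter but need not be Lipschitz. We need both properties together, with polynomial bounds. Our choice of strata follows Mostowski's ideas, and our use of valency is inspired by Binyamini and Novikov [7]. We also borrow the pull-back argument of shape holomorphy [9], geometric mesh grading [2], and Laplace inversion along a contour [23].

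## 2 Probabilistic Bounded Reachability with Noise

Semialgebraic sets and maps are given by Boolean combinations of polynomial inequalities with rational coefficients. Polynomials are written densely, and $|\cdot|$ applied to an input denotes its bit size. Let $B$ be the open unit ball of $\mathbb R^d$.

**Definition 1.** A *hybrid system $H$ of type $(d,l,\mu)$* has the following components:

- a finite set $Q$ of modes, and for each $q\in Q$ a nonempty open semialgebraic *invariant* $\Omega_q\subseteq\frac12B$;
- an initial mode $q_0$ and a rational initial state $x_0\in\Omega_{q_0}$;
- parameters $\lambda=(\lambda_R,\lambda_Z)\in\Lambda=[-1,1]^l$, where $\lambda_R$ is random with a bounded semialgebraic density, and $\lambda_Z$ is nondeterministic in a nonempty semialgebraic set $Z$;
- for each mode, a *flow* $dX=b_q(\lambda,X)\,dt+\sigma_q(\lambda,X)\,dW$, where $W$ is Brownian motion in $\mathbb R^d$ and $b_q,\sigma_q$ are polynomial with rational coefficients;
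- for each mode, finitely many semialgebraic *jump probabilities* $\kappa_0,\kappa_1,\ldots:\partial\Omega_q\to[0,1]$ with sum at most 1, and for each $i\ge1$ a target mode $q_i$ and a semialgebraic *reset* $J_i:\partial\Omega_q\to\Omega_{q_i}$.

We require $\sigma_q\sigma_q^{\mathsf T}\succeq\mu^{-1}I$ on $\Lambda\times\overline B$, and $\|b_q\|,\|\sigma_q\|\le\mu$ at all complex points within $1/\mu$ of that set.

The parameters are chosen once. The state follows the flow until it reaches a point $y\in\partial\Omega_q$. It then jumps to *unsafe* with probability $\kappa_0(y)$, jumps to $(q_i,J_i(y))$ with probability $\kappa_i(y)$, and otherwise stops. A closed unsafe region is modelled by removing it from the invariant and setting $\kappa_0=1$ on its boundary. Every polynomial flow that is nondegenerate on $\Lambda\times\overline B$ satisfies the last requirement for some $\mu$.

Let $\Theta$ be the time at which one of the first $k$ jumps leads to *unsafe*, with $\Theta=\infty$ if none does.

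**Definition 2.** Given $H$, $n\in\mathbb N$ and $T\in\mathbb Q_{\ge0}\cup\{\infty\}$, the *$k$-step reachability problem* asks for two rational intervals of length at most $2^{-n}$ containing, respectively, the infimum and the supremum over $\lambda_Z\in Z$ of $\mathbb P(\Theta<\infty,\ \Theta\le T)$.

This is the exact probability, with no $\delta$-weakening.

For a fixed number of variables, the following operations take polynomial time:

- real quantifier elimination, finding rational points of open semialgebraic sets, and computing with real algebraic points [4];
- finding the $\mathbb Q$-irreducible components and the closures of projections of complex algebraic sets [8].

Cauchy's root bound has two consequences that we use throughout. A bounded semialgebraic function of size $N$ is bounded by $2^{\mathrm{poly}(N)}$. A positive semialgebraic function $g$ of size $N$ on $(0,1)$ satisfies

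$$g(r)\ge r^\beta\quad\text{for }r\le2^{-\beta},\qquad\beta=\mathrm{poly}(N).\tag{1}$$

The constants $C,c>0$, and the polynomials hidden in "poly", depend only on $d,k,l,\mu$ and on the fixed numbers of variables. All proofs are in Appendix A.

## 3 Holomorphic Lipschitz Motions

*Notation.* $\mathbb D$ is the open complex unit disc, and $\mathrm{Lip}$ denotes the Lipschitz constant.

**Definition 3.** An *arc of degree $D$* is a holomorphic map $a:\mathbb D\to\mathbb C^m$ each of whose coordinates satisfies an equation $R(t,a_i(t))=0$, where $R\ne0$ is a complex polynomial of degree at most $D$. The arc is *real* if it is real on $(-1,1)$.

A holomorphic function is *steady* if it is identically zero or has no zeros. An arc $a$ *respects* a set of polynomials if each of them is steady along $a$. It *avoids* a polynomial $P$ if $P\circ a$ has no zeros.

A *motion of degree $D$* is a family of maps $h_t:\mathbb C^d\to\mathbb C^d$, $t\in\mathbb D$, whose trajectories $t\mapsto h_t(x)$ are arcs of degree $D$, and such that

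$$h_t(0)=0,\qquad\mathrm{Lip}(h_t-\mathrm{id})\le|t|/2,\qquad h_{\bar t}(\bar x)=\overline{h_t(x)}.$$

Thus $h_0=\mathrm{id}$. Each $h_t$ is a bi-Lipschitz homeomorphism of $\mathbb C^d$, and also of $\mathbb R^d$ when $t$ is real.

By resultants, a holomorphic root of a nontrivial polynomial equation in a bounded number of arcs is an arc of polynomially bounded degree. We use this without comment.

**Lemma 4** (cf. [13]). *A steady scalar arc $\varphi$ of degree $D$ satisfies $|\varphi(t)-\varphi(0)|\le CD|t|\,|\varphi(0)|$ for $|t|\le1/(CD)$.*

**Lemma 5.** *From a finite set $\mathcal P\subset\mathbb Q[p,x]$, where $p,x$ are tuples of fixed length, one can compute in polynomial time a finite set $\mathcal A\subset\mathbb Q[p]$ with the following property. Let $a$ be an arc of degree $D$ that respects $\mathcal A$. For some $K=\mathrm{poly}(|\mathcal P|,D)$, every complex point is the initial value of an arc $x(t)$ of degree $K$ such that $(a(t/K),x(t))$ respects $\mathcal P$.*

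Lemma 5 moves points one at a time, and may separate nearby points. The next theorem moves all points together.

**Theorem 6.** *Fix $d$. From a nonzero $P\in\mathbb Q[x_1,\ldots,x_d]$ one can compute in polynomial time a nonzero $\Delta\in\mathbb Q[x_1,\ldots,x_d]$ with the following property. For every real arc $a$ of degree $D$ that avoids $\Delta$, there is a motion $h$ of degree $K=\mathrm{poly}(|P|,D)$ such that every trajectory respects $P$ and*

$$h_t(a(0))=a(t/K).$$

## 4 Validated Integration of Tame Functions

We now isolate a class of functions that can be integrated quickly. Section 5 shows that it is closed under one step of the system.

**Definition 7.** A family of Borel functions $f_\omega:\mathbb R^m\to\mathbb C$, indexed by strings $\omega$ and with $m$ fixed, is *tame* if the following hold.

- **(T1)** A nonzero rational polynomial $\Delta_\omega$, the *certificate*, is computable from $\omega$ in polynomial time. For every real arc $a$ of degree $D$ avoiding $\Delta_\omega$, the function $f_\omega\circ a$ extends holomorphically to $|t|<1/\mathrm{poly}(|\omega|,D)$, with modulus at most $2^{\mathrm{poly}(|\omega|)}$.
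- **(T2)** At a real algebraic point $x$, the value $f_\omega(x)$ is computable within $2^{-n}$ in time $\mathrm{poly}(|\omega|,|x|,n)$.

The polynomial bounds may depend on the family.

**Lemma 8.** *Bounded semialgebraic functions, indexed by their descriptions, are tame. Tameness is preserved by sums of lists and by products of two functions. If $f$ is tame with certificate $\Delta$, and $\gamma:E\to\mathbb R^m$ is semialgebraic with $\Delta\circ\gamma\ne0$ almost everywhere on $E$, then $f\circ\gamma$, extended by zero, is tame. These closure properties also hold for (T1) alone.*

**Proposition 9.** *Let $(f_\omega)$ satisfy (T1). In time $\mathrm{poly}(|\omega|,n)$ one can compute bounded semialgebraic functions $e_\nu$ such that*

$$\Big\|f_\omega-\sum_\nu c_\nu e_\nu\Big\|_{L^2([-1,1]^m)}\le2^{-n}$$

*for some coefficients of modulus at most $2^{\mathrm{poly}(|\omega|,n)}$. If (T2) also holds, then $\int_{[-1,1]^m}f_\omega$ is computable within $2^{-n}$ in polynomial time.*

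The procedure cuts each coordinate line at the real parts of the roots of the certificate. It then interpolates on a mesh graded towards the cuts.

## 5 Computing Reachability Probability

### 5.1 Softening the guards

Fix $\lambda$, and let $\tau$ be the exit time from $\Omega_q$. For $\operatorname{Re}s>0$ put $w_0=0$ and

$$w_j(q,x)=\mathbb E_x\Big[e^{-s\tau}\Big(\kappa_0+\sum_{i\ge1}\kappa_i\,w_{j-1}(q_i,J_i)\Big)(X_\tau)\Big].$$

Then $w_k(q_0,x_0)=\mathbb E\,e^{-s\Theta}$, with the convention $e^{-s\infty}=0$.

We replace forced jumps by jumps at a high rate. Let $\Gamma$ be the closure of the set of points at which $\partial\Omega_q$ has local dimension $d-1$. Let $\pi(x)$ be the lexicographically least point of $\Gamma$ nearest to $x$. For a small rational $\eta>0$ put

$$V(x)=\eta^{-4}\,\mathbf 1\{\operatorname{dist}(x,\Gamma)\le\eta\}.$$

The *softened system* follows the flow until the first ring $\zeta$ of a clock with rate $V(X_t)$, and then jumps as if it were at $\pi(X_\zeta)$. It stops at the exit time $\tau_B$ from $B$ if that comes first.

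When $j$ jumps remain, resets are also shifted by a rational vector $v_j$ with $\|v_j\|\le\eta$. The shift will keep them off the zeros of a certificate. Put $u_0=0$ and

$$g_j=\kappa_0+\sum_{i\ge1}\kappa_i\,u_{j-1}(q_i,J_i+v_j),\qquad u_j(q,x)=\mathbb E_x\big[e^{-s\zeta}g_j(\pi(X_\zeta));\ \zeta<\tau_B\big].$$

Then $u_k(q_0,x_0)=\mathbb E\,e^{-s\widetilde\Theta}$, where $\widetilde\Theta$ is the analogue of $\Theta$ for the softened system.

**Proposition 10.** *There is $\alpha=1/\mathrm{poly}(|H|)$ such that, for $\eta\le2^{-\mathrm{poly}(|H|)}$, all $\lambda\in\Lambda$, all such shifts and $\operatorname{Re}s\ge1$,*

$$|u_k(q_0,x_0)-w_k(q_0,x_0)|\le|s|\,\eta^\alpha.$$

### 5.2 Solving one step

Put $A=\frac12\sigma_q\sigma_q^{\mathsf T}$ and $\tilde b=\operatorname{div}A-b_q$. Consider the equation

$$-\operatorname{div}(A\nabla u)+\tilde b\cdot\nabla u+(s+V)\rho u=f,\qquad u\in H^1_0(B),\tag{2}$$

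where $\rho=1$ unless stated otherwise. Solutions are extended by zero. For a sufficiently large integer constant $s_0$, let

$$S=\{s\in\mathbb C:\operatorname{Re}s\ge s_0-|\operatorname{Im}s|/3\}.$$

**Lemma 11.** *Let $\lambda\in\Lambda$, $s\in S$ and $f\in L^\infty(B)$. Replace $(A,\tilde b,\rho)$ by any complex measurable coefficients within a small constant of $(A,\tilde b,1)$ in $L^\infty$. Then (2) has a unique solution. It is continuous and satisfies $\|u\|_\infty\le(|s|/\eta)^C\|f\|_\infty$. As an element of $C(\overline B)$, it depends holomorphically on $s$, $f$ and the coefficients.*

For the unperturbed coefficients, the solution lies in $W^{2,p}$ for every finite $p$ [11, Ch. 9]. Itô's formula for such functions [17, §2.10] shows that, when $\operatorname{Re}s\ge s_0$, the solution with $f=V\cdot(g_j\circ\pi)$ is $u_j(q,\cdot)$. We use (2) to define $u_j$ for all $s\in S$ and for complex $\lambda$ near $\Lambda$.

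**Proposition 12.** *Let $f$ range over a tame family. The solutions of (2) form a tame family, indexed by $f,H,q,\eta$, rational $\lambda\in\Lambda$ and $s\in S\cap\mathbb Q(i)$. Their certificates depend only on $V$ and on the certificate of $f$.*

Here Theorem 6 turns a movement of the evaluation point into a small holomorphic perturbation of the coefficients, while leaving the large discontinuous potential $V$ unchanged.

### 5.3 Main algorithm

**Algorithm 1.** *Input:* $H,T,n$. *Output:* the intervals of Definition 2.

1. If $T=0$, return $[0,0]$ twice. Otherwise replace $T$ by $\min(T,C(n+1))$ and set $\eta=2^{-\mathrm{poly}(|H|,|T|,n)}$.
2. For $j=1,\ldots,k$, choose the shift $v_j$ and compute certificates for the functions $u_j(q,\cdot)$.
3. For each $\lambda$ in an interpolation grid, use Proposition 12 to approximate
$$\widetilde G(T,\lambda)=\frac1{2\pi i}\int_{\mathcal C}e^{sT}u_k(q_0,x_0)\frac{ds}s,\qquad\mathcal C=\{\operatorname{Re}s=2s_0-|\operatorname{Im}s|/4\}.\tag{3}$$
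4. Interpolate in $\lambda$, integrate over $\lambda_R$, and optimise over $\lambda_Z\in Z$.
5. Return intervals of length $2^{-n}$ centred at the two computed values.

**Theorem 13.** *Fix $d,k,l,\mu$. Algorithm 1 solves the $k$-step reachability problem for all systems of type $(d,l,\mu)$, deterministically and with $\mathrm{poly}(|H|,|T|,n)$ bit operations.*

**Corollary 14.** *Fix $d$. Given a bounded open semialgebraic $\Omega\subset\mathbb R^d$, a semialgebraic $g:\partial\Omega\to[0,1]$ and a rational $x\in\Omega$, the Perron solution of the Dirichlet problem for Laplace's equation can be evaluated at $x$ within $2^{-n}$ in time polynomial in $n$ and the input size.*

Since the degrees belong to the input, we also obtain a $\delta$-complete procedure for unsafe sets that are not semialgebraic. Call $f$ *rapidly approximable* if a rational polynomial within $\delta$ of $f$ on $\frac12\overline B$ is computable in time $\mathrm{poly}(\log\frac1\delta)$. Compositions of rational polynomials, $\exp$ and $\sin$ are examples.

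**Corollary 15.** *Fix a parameter-free flow as in Definition 1, started at a rational point of $\frac12B$ and stopped on leaving that ball. Let $U\subseteq\frac12\overline B$ be a fixed positive Boolean combination of conditions $f\ge0$, with each $f$ rapidly approximable. Define $U^\delta$ by the conditions $f\ge-\delta$. In time $\mathrm{poly}(n,|T|,\log\frac1\delta)$ one can compute, within $2^{-n}$, a number lying between the probabilities of reaching $U$ and $U^\delta$ by time $T$.*

**Proposition 16.** *Even for Brownian flows without parameters, the reachability problem is #P-hard when $k=1$ and $d$ is part of the input. It is also #P-hard when $d=2$ and $k$ is given in unary. In both cases $n$ is given in unary.*

## 6 Conclusions and Future Work

For fixed $d,k,l,\mu$, semialgebraic hybrid systems with nondegenerate noise admit the same kind of guarantee as finite Markov chains: the cost is polynomial in the model and in the number of digits. The result is theoretical. The exponents in our proof are large, and the algorithm has not been implemented.

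The proof does not cover degenerate noise, and so does not cover the noise-free flows of [24]. A Lipschitz change of variables is not a small perturbation of a degenerate operator. Parameters in guards or resets, unbounded parameters and nondeterministic jump times are also left open.

## Appendix

## A Proofs

The letter $K$ denotes a polynomially bounded quantity that may grow from line to line. To *slow down* is to replace $t$ by $t/K$.

### Proof (Lemma 4)

We may assume that $\varphi$ is nonconstant and that its equation is irreducible. Then $\varphi$ has no zeros and takes each value at most $D$ times. Hence the image of $\log\varphi$ contains no disc of radius greater than $\pi D$. Bloch's theorem gives $|(\log\varphi)'|\le CD$ on $|t|\le\frac12$. Integrating proves the claim. ∎

### Proof (Lemma 5)

By iteration, it suffices to treat one variable $x$. Let $\mathcal A$ be the projection set of cylindrical algebraic decomposition [4, §5.1]. It consists of the coefficients of the members of $\mathcal P$, and the principal subresultant coefficients of their truncations with each other and with their derivatives.

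Along $a$, all degrees and all degrees of the corresponding greatest common divisors are constant. So the roots of those members that do not vanish identically along $a$ form holomorphic functions $z_1(t),z_2(t),\ldots$ that never collide.

If there are no roots, keep $x$ constant. Otherwise let $z_1(0)$ be a root nearest to the given point $x(0)$, and put $x(t)=x(0)+z_1(t)-z_1(0)$. Then $x-z_1$ is constant. For $i\ne1$ and $|t|<1/K$, Lemma 4 applied to $z_1-z_i$ shows that $x-z_i$ changes by at most

$$\tfrac14|z_1(0)-z_i(0)|\le\tfrac12|x(0)-z_i(0)|.$$

So $x-z_i$ does not vanish. Slow down. ∎

### Proof (Theorem 6)

**Step 1: strata.** Work in $\mathbb C^d\times\mathbb C^d$ with coordinates $(p,x)$, where $p$ will run along the arc. We construct algebraic sets $Y^{d-1}\supseteq\cdots\supseteq Y^{-1}$ over $\mathbb Q$, with $\dim Y^j\le d+j$, and finite sets of polynomials $\mathcal P_j$. Start with

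$$O=\{x=0\}\cup\{x=p\},\qquad Y^{d-1}=\{P(x)=0\}\cup O,\qquad\mathcal P_{d-1}=\{P\}.$$

Given $Y^j$ with $j\ge0$, call a $\mathbb Q$-irreducible component *main* if it has dimension $d+j$ and dense projection to $p$-space.

Make a rational linear change of $x$, close to the identity, so that $(p,x_I)$ is a transcendence basis on every main component for every set $I$ of $j$ indices. The unsuitable matrices lie in a hypersurface of polynomial degree, given by the minors of one tangent plane to a fibre of each main component. A grid search therefore finds a suitable matrix. We use these coordinates whenever we study $Y^j$. They distort distances by a factor of at most 2.

For $i\notin I$, let $R_{I,i}(p,x_I,x_i)$ be the squarefree equation of the projection of the union of the main components. Let $\Delta_I(p,x_I)$ be the product of the leading coefficients and discriminants in $x_i$ of these polynomials.

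Over $\{\Delta_I\ne0\}$, the equations $R_{I,i}=0$ define an unramified cover. The main components have the same dimension as this cover, so they fill a union of its connected components. On this union, the *slopes* $\partial x_i/\partial x_{i'}=-\partial_{i'}R_{I,i}/\partial_iR_{I,i}$, for $i'\in I$, are regular functions.

Fix a nonzero $\nu\in\mathbb Q[w]$ whose roots include 0 and form a sufficiently fine net in $\{|w|\le2\}$. The mesh depends only on $d$. Define $Y^{j-1}$ as the union of:

- $O$, if $j\ge1$;
- the components of $Y^j$ of dimension less than $d+j$;
- on each main component, the zeros of every $\Delta_I$, every member of $\mathcal P_j$, and every numerator of $\nu(\text{slope})$ that does not vanish identically on that component.

Apply Lemma 5 to eliminate $x'$ from the equations of $Y^j$ in $(p,x')$ together with the coordinates of $x'-x$. Add the resulting polynomials in $(p,x)$ to $\mathcal P_j$ to obtain $\mathcal P_{j-1}$.

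Finally, take a nonzero polynomial in $p$ that vanishes on $Y^{-1}$ and on all components of the $Y^j$ with nondense projection. Multiply it by the nonzero polynomials that Lemma 5 gives on eliminating $x$ from the equations of all the $Y^j$. The product is $\Delta$. There are $d$ stages, so the construction takes polynomial time.

Write $Y^j_t$ for the fibre over $p=a(t)$. Then $Y^{-1}_t=\emptyset$, and $Y^j_t\setminus Y^{j-1}_t$ is a closed $j$-dimensional complex submanifold of $\mathbb C^d\setminus Y^{j-1}_t$.

**Step 2: curvature.** Let $j\ge1$, $x\in Y^j_t\setminus Y^{j-1}_t$ and $\delta=\operatorname{dist}(x,Y^{j-1}_t)$. We claim that the norm $\varkappa$ of the second fundamental form satisfies $\varkappa(x)\le2/\delta$.

Suppose not. Following the usual point-picking argument, choose $z\in Y^j_t$ with $\|z-x\|\le\delta/2$ that maximises $\varkappa(z)(\delta/2-\|z-x\|)$. The maximum exceeds 1. So the ball of radius $1/(2\varkappa(z))$ about $z$ misses $Y^{j-1}_t$, and $\varkappa\le2\varkappa(z)$ there.

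Choose $I$ corresponding to a largest Plücker coordinate of the tangent plane at $z$, so that the slopes at $z$ have modulus at most 1. Inside that ball, the sheet through $z$ contains a graph over a ball of radius $c/\varkappa(z)$, with slopes of modulus at most 2. Some slope has a derivative of modulus at least $c\varkappa(z)$ at the centre.

By Bloch's theorem, the values of this slope cover a disc whose radius depends only on $d$. It is therefore nonconstant and takes a value that is a root of $\nu$. The corresponding point lies in $Y^{j-1}_t$, a contradiction.

**Step 3: moving one stratum.** We prove the following by induction on $j$. After slowing down, there is a motion of degree $K$ with $h_t(a(0))=a(t)$ and $h_t(Y^j_0)=Y^j_t$, such that $(a(t),h_t(x))$ respects $\mathcal P_j$ for every $x\in Y^j_0$. In this step we define $h_t:Y^j_0\to Y^j_t$ with $\mathrm{Lip}(h_t)\le K$. Step 4 extends it.

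For $j=0$, let the finitely many points follow their holomorphic branches, which include $0$ and $a(t)$. Since $\Delta_\emptyset\ne0$, each coordinate of the difference of two branches is steady. Lemma 4 gives the Lipschitz bound.

Let $j\ge1$ and let $H_t$ be the motion from the previous stage. Put $h_t=H_t$ on $Y^{j-1}_0$. For $x\in Y^j_0\setminus Y^{j-1}_0$, the implicit function theorem gives a unique holomorphic germ with

$$h_0(x)=x,\qquad h_t(x)\in Y^j_t,\qquad h_t(x)-H_t(x)\perp T_xY^j_0.\tag{4}$$

Orthogonality is Hermitian, so this definition commutes with conjugation. The germ has polynomial degree. We must bound its radius of existence and its dependence on $x$.

Let $y$ be a point of $Y^{j-1}_0$ nearest to $x$, and put $\delta=\|x-y\|$. The arc $(a(t),H_t(y))$ respects $\mathcal P_{j-1}$. After slowing down, Lemma 5 gives an arc $x(t)\in Y^j_t$ through $x$ such that the coordinates of $x(t)-H_t(y)$ are steady. Lemma 4 and the Lipschitz bound on $H_t-\mathrm{id}$ give

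$$\|x(t)-H_t(x)\|\le K|t|\delta.$$

Slow down again, by a factor independent of $x$, so that $\|x(t)-H_t(x)\|\le\delta/4$ and $\operatorname{dist}(x(t),Y^{j-1}_t)\ge\delta/2$ on $\mathbb D$.

Choose $I$ so that the slopes at $x$ have modulus at most 1. Along $x(t)$ each slope is constant or has no zeros, because $\nu(0)=0$. By Lemma 4 we may assume that their moduli stay at most 2. By Step 2, the sheet of $Y^j_t$ through $x(t)$ contains a graph with bounded slopes over the ball of radius $c\delta$ about $x_I(t)$, and this graph misses $Y^{j-1}_t$. Consequently $\Delta_I(a(t),\cdot)$ has no zeros on that ball.

Use the coordinates $(\,\cdot-x(t))/\delta$, and let $u$ be their $I$-part. Over $\mathbb D\times\{\|u\|<c\}$, the main components are a union of holomorphic graphs $(u,\varphi_e(t,u))$. Let $\varphi_1$ be the graph through $x(t)$. It is bounded by $C$. Each coordinate of $\varphi_e-\varphi_1$ is steady, since $\Delta_I\ne0$.

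Now let $x'\in Y^j_0$ with $\|x'-x\|=w\delta$, where $w$ is below a sufficiently small inverse polynomial. In our coordinates $x'=(u',\varphi_e(0,u'))$ for some $e$, with $\|u'\|\le w$ and $\|(\varphi_e-\varphi_1)(0,u')\|\le Cw$. Applying Lemma 4 on complex lines through $(0,u')$ gives

$$\|\varphi_e-\varphi_1\|\le Cw\quad\text{for }|t|,\|u\|<1/K.\tag{5}$$

Let $L'$ be the adjoint of the derivative at $u'$ of $u\mapsto(u,\varphi_e(0,u))$. For $x'$, condition (4) reads

$$G'(t,u):=L'\Big[(u,\varphi_e(t,u))-\frac{H_t(x')-x(t)}\delta\Big]=0.$$

Let $L$ and $G$ be the corresponding objects for $x$. Cauchy's estimates and (5) give $\|L'-L\|\le Kw$. Also $\|H_t(x')-H_t(x)\|\le Cw\delta$. Hence $\|G'-G\|\le Kw$ on the domain in (5).

Moreover $\|G\|\le C$, $G(0,0)=0$ and $\partial_uG(0,0)=LL^*\succeq I$. By Cauchy's estimates, for $|t|<1/K$ both maps

$$u\mapsto u-(LL^*)^{-1}G(t,u),\qquad u\mapsto u-(LL^*)^{-1}G'(t,u)$$

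are $\frac12$-contractions of one ball of inverse polynomial radius. Their fixed points are holomorphic in $t$, continue the germs (4), and differ by at most $Kw$. After slowing down we obtain

$$\|h_t(x)-H_t(x)\|\le C\delta,\qquad\|h_t(x)-h_t(x')\|\le K\|x-x'\|.\tag{6}$$

For any other $x'\in Y^j_0$, the distances from both $x$ and $x'$ to $Y^{j-1}_0$ are at most $K\|x-x'\|$. The first inequality of (6), applied to both points, then implies the second.

**Step 4: extension.** Apply Whitney's linear extension operator [26, Ch. VI] to $h_t-\mathrm{id}$ on the closed set $Y^j_0$, and average the result with its conjugate. This multiplies Lipschitz constants by at most $C$. Each new displacement is a fixed convex combination of at most $C$ old ones, so the trajectories are arcs of degree $K$. Schwarz's lemma gives $\mathrm{Lip}(h_t-\mathrm{id})\le K|t|$. After slowing down, $h$ is a motion.

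We next show that $h_t(Y^j_0)$ is all of $Y^j_t$. Consider the manifold

$$E=\{(t,z):z\in Y^j_t\setminus Y^{j-1}_t\}.$$

The homeomorphism $(t,x)\mapsto(t,h_t(x))$ sends $\mathbb D\times(Y^j_0\setminus Y^{j-1}_0)$ to a closed subset of $E$. This subset is also open, by invariance of domain, and it contains the fibre $t=0$.

Apply Lemma 5 to the equations of the strata, with the arc recentred at any given $t$. After one more slowing down, it joins every point of $E$ to the fibre $t=0$ within $E$. So the image is all of $E$.

A trajectory starting in $Y^j_0\setminus Y^{j-1}_0$ stays in one main component and outside $Y^{j-1}$, so it respects $\mathcal P_j$. Trajectories in $Y^{j-1}$ do so by induction. This completes the induction.

For $j=d-1$, trajectories in $Y^{d-1}$ respect $P$, and all other trajectories avoid $P$. ∎

### Proof (Lemma 8)

Let $g$ be semialgebraic. Compute a squarefree polynomial $R(x,y)$ divisible by $y$, and a nonzero polynomial outside whose zeros $g$ is continuous and $R(x,g(x))=0$. Let $\Delta_g$ be the product of the latter polynomial with the leading coefficient and discriminant of $R$ in $y$.

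Along a real arc $a$ avoiding $\Delta_g$, the roots of $R$ are disjoint holomorphic branches. One branch is 0, and one equals $g\circ a$ on $(-1,1)$. So $g\circ a$ extends to a steady arc of polynomial degree. If $g$ is bounded, Lemma 4 gives (T1). Property (T2) is standard.

For sums and products, multiply the certificates.

For $f\circ\gamma$, multiply the polynomials $\Delta_g$, where $g$ runs over $\mathbf 1_E$, the coordinates of $\gamma$, and $\Delta\circ\gamma$, all extended by zero. Multiply also by a nonzero polynomial vanishing on the null semialgebraic set $\{x\in E:\Delta(\gamma(x))=0\}$. A real arc avoiding this product either stays outside $E$ for real $t$, or is mapped by $\gamma$ to a real arc of polynomial degree that avoids $\Delta$. This gives (T1), and (T2) follows by evaluating $\gamma$ exactly. ∎

### Proof (Proposition 9)

We use a consequence of Hermite's formula:

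> **(H)** Suppose a function is holomorphic and bounded by $M$ on the disc of radius $4\ell$ about an endpoint of a segment of length $\ell$. Interpolation at $N$ equally spaced points of the segment has error at most $2M3^{-N}$ on the segment. The Lagrange polynomials are bounded there by $2^{O(N)}$.

We use induction on $m$, the case $m=0$ being immediate. Let $\Delta$ be the certificate of $f=f_\omega$, and let $M$ be its bound. Constant arcs show that $|f|\le M$ almost everywhere.

Write $x=(x',x_m)$. When $\Delta(x',\cdot)\not\equiv0$, let $-1=\theta_0<\theta_1<\cdots$ list the points $\pm1$ and those real parts of its roots that lie in $(-1,1)$. Let $E_i$ be the set of $x'$ for which $\theta_i$ is defined, and put

$$\gamma_i(x',y)=\big(x',\ \theta_{i-1}+y(\theta_i-\theta_{i-1})\big).$$

For $y\in(0,1)$, the linear arc $t\mapsto\gamma_i(x',y+t\min(y,1-y))$ avoids $\Delta$. So $f(\gamma_i(x',\cdot))$ is holomorphic and bounded by $M$ on the disc of radius $\min(y,1-y)/K$ about $y$.

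Cut $[4^{-N},1-4^{-N}]$ into $O(KN)$ intervals with dyadic endpoints, graded towards 0 and 1, so that (H) applies on each. Let $y_\nu$ be the nodes, and let $\ell_\nu$ be the Lagrange polynomials restricted to their intervals. For $x'\in E_i$,

$$\Big\|f(\gamma_i(x',\cdot))-\sum_\nu f_{i\nu}(x')\,\ell_\nu\Big\|_{L^2(0,1)}\le CM2^{-N},\qquad f_{i\nu}(x')=f(\gamma_i(x',y_\nu)).\tag{7}$$

The points $\gamma_i(x',y_\nu)$ are not zeros of $\Delta$. By Lemma 8, the functions $f_{i\nu}$ and $(\theta_i-\theta_{i-1})f_{i\nu}$, extended by zero, satisfy (T1). They also satisfy (T2) if $f$ does.

Take $N$ polynomially large. For the first assertion, expand each $f_{i\nu}$ by induction and multiply by $\ell_\nu(y)$, which is a bounded semialgebraic function of $x$. For the second, integrate (7) in $y$ with weight $\theta_i-\theta_{i-1}$, and then integrate in $x'$ by induction. There are polynomially many recursive calls, each needing polynomially many digits, and the depth is $m$. ∎

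### Proof (Proposition 10)

Fix $\lambda$ and a mode, and let $X$ follow its flow until it leaves $B$. "Small" means at most $2^{-\mathrm{poly}(|H|)}$. We use three classical facts about uniformly elliptic diffusions with smooth bounded coefficients; see [3].

- Submanifolds of codimension at least 2 are almost surely not hit. In particular, $\tau$ is almost surely the hitting time of $\Gamma$.
- For $d\ge3$, a ball of radius $r$ whose centre lies in $\frac12\overline B$, at distance $\varrho$ from the starting point, is hit with probability at most $C(r/\varrho)^{d-2}$.
- For $t\le c$, the process follows a prescribed path of speed at most $C/t$ to within $t/20$, for time $t^2$, with probability at least $c$. This is the support theorem after rescaling.

Choose a compact semialgebraic $F\subseteq\Gamma$, of polynomial size and dimension at most $d-2$, such that $\Gamma\setminus F$ is a $C^2$ hypersurface on which all $\kappa_i$ and $J_i$ are $C^1$.

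**Step 1: the process rarely approaches $F$.** We claim that, for some $\beta=\mathrm{poly}(|H|)$, for small $r$ and for $\varrho=\operatorname{dist}(x,\partial\Omega_q)>\sqrt r$,

$$\mathbb P_x(X\text{ comes within }r\text{ of }F\text{ by time }\tau)\le r^{1/\beta}\varrho^{-d}.\tag{8}$$

For $d=1$ the set $F$ is empty, so assume $d\ge2$. For $y\in F$ and $t>0$, call $(y,t)$ *good* if $F$ is a $C^1$ manifold of dimension $d-2$ near $y$, and there are orthogonal coordinates centred at $y$, with unit length $t$, in which:

- $T_yF=\{x_1=x_2=0\}$, and $F\cap[-2,2]^d$ lies within $1/10$ of this subspace;
- for some $h\in(0,\frac14]$, every segment parallel to the $x_2$-axis across the box $\{\frac12\le x_1\le\frac32,\ |x_2|\le h,\ |x_i|\le\frac14\text{ for }i\ge3\}$ meets $\Gamma$, and its lowest point in $\Gamma$ depends continuously on the segment.

This is a first-order condition in a fixed number of variables.

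By Puiseux's theorem with parameters [21], near every point of $F$ outside a set of dimension at most $d-3$, the set $\Gamma$ is a finite nonempty union of $C^1$ hypersurfaces with boundary $F$. At such a point, align the half-plane $\{x_2=0,\ x_1>0\}$ with one of these hypersurfaces. Take $h$ so small that the box misses all the other tangent half-planes. For nearby $y$ and sufficiently small $t$, the set $\Gamma$ then meets the box in finitely many continuous graphs over its base. So $(y,t)$ is good.

Let $\Sigma$ be the set of points of $F$ near which goodness does not hold uniformly for all sufficiently small $t$. It is closed and semialgebraic, has polynomial size, and has dimension at most $d-3$. By compactness and (1), there is a polynomially bounded $\beta'\ge1$ such that $(y,t)$ is good whenever

$$\operatorname{dist}(y,\Sigma)\ge r_1:=r^{1/(2\beta')},\qquad t\le\sqrt r.$$

The set $\Sigma$ is empty if $d=2$. Otherwise it is covered by $Kr_1^{3-d}$ balls of radius $r_1$ [29]. So $X$ comes within $2r_1$ of $\Sigma$ with probability at most $Kr_1\varrho^{2-d}$.

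Consider the first time that $X$ is at distance $t=4^{-i}\sqrt r$ from $F$, and suppose it has not yet come within $2r_1$ of $\Sigma$. If $y\in F$ is a nearest point, then $(y,t)$ is good, and $X$ lies on the unit circle of the $(x_1,x_2)$-plane.

With conditional probability at least $c$, the process now follows this circle twice around, to within $1/20$ in these coordinates. It then crosses the continuous graph in the box, so it hits $\Gamma$ before coming within $t/4$ of $F$. There are at least $c\log(1/r)$ such scales between $\sqrt r$ and $r$. By the strong Markov property, the probability in (8) is at most $r^c+Kr_1\varrho^{2-d}$. This proves (8).

**Step 2: comparing the two jumps.** By compactness and (1), after increasing $\beta$ the following hold for every $y\in\Gamma$ with $\operatorname{dist}(y,F)\ge r/2$.

- The set $\Gamma$ contains a continuous graph over the tangent disc of radius $r^\beta$ at $y$, whose height at $u$ is at most $r^{-\beta}\|u\|^2$ in absolute value.
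- Within distance $r^\beta$ of $y$ in $\Gamma$, all $\kappa_i$ and $J_i$ are $r^{-\beta}$-Lipschitz, and $J_i$ stays at distance at least $r^\beta$ from $\partial\Omega_{q_i}$.

Let $\gamma\le\frac1{10}$ be inverse polynomial, and choose $r$ with $r^\beta=2\eta^\gamma$. Let $\tau'\le\tau$ be the first time that $X$ is within $\eta$ of $\Gamma$, and put $y=\pi(X_{\tau'})$. Unless $X$ has already come within $r$ of $F$, the statements above apply to $y$.

Except with conditional probability $O(\eta^{1/6})$, two further things happen.

- The process stays within $\eta^{2/5}$ of $X_{\tau'}$ during $[\tau',\tau'+2\eta]$. This follows from Doob's inequality.
- Its coordinate normal to $\Gamma$ at $y$ takes both values $\pm\eta^{2/3}$ during $[\tau',\tau'+\eta]$. Indeed, up to $O(\eta)$, this coordinate is a Brownian motion run for time at least $\eta/\mu$.

In the region visited, the graph has height $O(\eta^{7/10})$, which is less than $\eta^{2/3}$. So the path crosses it, and $\tau\le\tau'+\eta$.

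Except with probability $O(\eta)$, the process stays within $\eta$ of $X_\tau$ during $[\tau,\tau+\eta^3]$. The clock has then rung by time $\tau+\eta^3$, except with probability $e^{-1/\eta}$. Thus $\tau$ and $\zeta$ both lie in $[\tau',\tau'+2\eta]$, and both $X_\tau$ and $y'=\pi(X_\zeta)$ lie within $2\eta^{2/5}$ of $y$.

Combine this with (8). There is an inverse polynomial $\alpha'$ such that, for small $\eta$ and $\operatorname{dist}(x,\partial\Omega_q)\ge\eta^{\alpha'}$, the following hold with probability at least $1-\eta^{\alpha'}$:

- $\zeta<\tau_B$ and $|\zeta-\tau|\le2\eta$;
- $|\kappa_i(X_\tau)-\kappa_i(y')|\le\eta^{1/4}$ for all $i$;
- $J_i(X_\tau)$ and $J_i(y')+v_j$ are within $\eta^{1/4}$ of each other, and both are at distance at least $\eta^\gamma$ from $\partial\Omega_{q_i}$.

**Step 3: induction on the jumps.** We show that $|u_j-w_j|\le|s|\eta^{\alpha_j}$ at all points of the invariants at distance at least $\eta^{\alpha_j}$ from their boundaries, for some inverse polynomial $\alpha_j$. This is trivial for $j=0$.

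All $u_j$ and $w_j$ have modulus at most 1. Inside each invariant, $w_{j-1}$ solves $\mathcal Lw=sw$, where $\mathcal L$ is the generator of the flow. Interior estimates [11] bound its gradient by $C|s|$ divided by the distance to the boundary.

Use Step 2 with $\gamma=\min(\alpha_{j-1},\frac1{10})$. It gives

$$|u_j-w_j|\le2\eta^{\alpha'}+2|s|\eta+K\eta^{1/4}+C|s|\eta^{1/4-\gamma}+|s|\eta^\gamma.$$

So $\alpha_j=\frac12\min(\alpha',\gamma)$ works for small $\eta$. Finally, $k$ is fixed and $\operatorname{dist}(x_0,\partial\Omega_{q_0})\ge2^{-\mathrm{poly}(|H|)}$. ∎

### Proof (Lemma 11)

Let $\mathcal E$ be the sesquilinear form of (2), multiplied by $1-i$ if $\operatorname{Im}s\ge0$ and by $1+i$ otherwise. On $S$, the rotated value of $s$ has real part at least $c|s|$. For large $s_0$ and small perturbations,

$$\operatorname{Re}\mathcal E(u,u)\ge c\int_B\big(\|\nabla u\|^2+(|s|+V)|u|^2\big).\tag{9}$$

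The Lax–Milgram theorem gives existence, uniqueness and holomorphic dependence in $H^1_0$.

Choose a fixed list $2=p_0<p_1<\cdots$ with $1/p_{i+1}>1/p_i-1/d$, ending above $d$. For the original smooth $A$, the operator $-\operatorname{div}A\nabla:W^{1,p_i}_0\to W^{-1,p_i}$ has an inverse of norm at most $C$ [25]. By a Neumann series, so do its small $L^\infty$ perturbations.

If $u\in W^{1,p_i}_0$, the other terms of (2) lie in $L^{p_i}\subset W^{-1,p_{i+1}}$. Hence $u\in W^{1,p_{i+1}}_0$, at the cost of a factor $C(|s|+\eta^{-4})$ in the estimate. Sobolev's embedding gives continuity and the stated bound. A map that is holomorphic into $H^1_0$ and locally bounded in $C(\overline B)$ is holomorphic into $C(\overline B)$. ∎

### Proof (Proposition 12)

**(T1).** Let $P$ be the product of the certificate of $f$, the polynomial $\sum_ix_i^2-1$, and the nonzero polynomials describing the support of $V$. Take $\Delta$ from Theorem 6. Let $a$ be a real arc avoiding $\Delta$, and let $h$ be the resulting motion.

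For real $x$ with $P(x)\ne0$, the trajectory of $x$ is a real arc that avoids $P$. So for real $t$, the map $h_t$ preserves $B$, and $V\circ h_t=V$ almost everywhere.

Let $Dh_t$ be the Jacobian matrix of $h_t|_{\mathbb R^d}$. By a change of variables, $u\circ h_t$ solves (2) with the same $s$ and $V$, and with the data

$$\rho_t=\det Dh_t,\qquad A_t=\rho_t(Dh_t)^{-1}(A\circ h_t)(Dh_t)^{-\mathsf T},$$

$$\tilde b_t=\rho_t(Dh_t)^{-1}(\tilde b\circ h_t),\qquad f_t=\rho_t\,(f\circ h_t).$$

By Cauchy's estimates, the Taylor coefficients in $t$ of $h_t-\mathrm{id}$ are $\frac12$-Lipschitz and vanish at 0. So, for complex $|t|<c$, the triple $(A_t,\tilde b_t,\rho_t)$ is holomorphic in $L^\infty(B)$ and within $C|t|$ of $(A,\tilde b,1)$.

By (T1) for $f$, the functions $t\mapsto f(h_t(x))$ extend, for almost every $x$, to one disc $|t|<1/K$ with one bound $2^{\mathrm{poly}}$. Their Taylor coefficients are limits of real difference quotients, hence measurable in $x$. Thus $f_t$ is holomorphic in $L^\infty(B)$ too.

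Let $u_t$ be the solution given by Lemma 11 for these data. Then $u_t(a(0))$ is holomorphic for $|t|<1/K$ and bounded by $2^{\mathrm{poly}}$. For real $t$ it equals $u(h_t(a(0)))$, the value of $u$ along the slowed arc. This proves (T1).

**(T2).** By Lemma 11 and $W^{2,p}$ regularity, there is $M=2^{\mathrm{poly}}$ that bounds both $\|u\|_{C^{1,1/2}(\overline B)}$ and the norm of $\mathcal E$ on $H^1_0$.

Let $\chi$ be a probability density supported in $B$ that is a product of rational tent functions. For small rational $\epsilon$ put

$$\mathcal M v(x)=\epsilon^{-d}\int_B\chi\Big(\frac{(1+2\epsilon)x-z}\epsilon\Big)v(z)\,dz.$$

Then $\mathcal Mv\in H^1_0(B)$, and

$$\|\mathcal Mv\|_{H^1}\le C\epsilon^{-1}\|v\|_{L^2},\qquad\|\mathcal Mu-u\|_{H^1}\le CM\sqrt\epsilon.$$

For the second estimate, use the Hölder bound on $\nabla u$ outside a boundary layer of width $C\epsilon$, and the supremum bound inside it.

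Proposition 9 applies to $u$ by (T1). Put $\phi_\nu=\mathcal Me_\nu$ and $\Phi c=\sum_\nu c_\nu\phi_\nu$. For any $N$, we can choose first $\epsilon$ and then the $e_\nu$, in time polynomial in $N$ and the index, so that

$$\|u-\Phi c^*\|_{H^1}\le2^{-N}\quad\text{for some }c^*\text{ with }\|c^*\|\le2^{\mathrm{poly}}.$$

The $\phi_\nu$ may be linearly dependent, so we solve the regularised Galerkin system

$$\mathcal E(\Phi c,\Phi c')+\epsilon'\langle c,c'\rangle=(1\mp i)\int_Bf\,\overline{\Phi c'}\quad\text{for all }c'.$$

Its right side equals $\mathcal E(u,\Phi c')$. Testing with $c'=c-c^*$ and using (9) gives

$$\|\Phi(c-c^*)\|_{H^1}\le C\big(M2^{-N}+\sqrt{\epsilon'}\,\|c^*\|\big).$$

Take $\epsilon'=2^{-\mathrm{poly}}$ to make the second term negligible. The inverse of the system matrix has norm at most $1/\epsilon'$, so polynomially many digits of its entries and of the right side suffice.

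After expanding $\mathcal M$, these numbers are integrals of tame functions in at most $3d$ variables. Proposition 9 computes them, and Gaussian elimination gives $c$.

Finally, average $\Phi c$ over a rational cube of side $\epsilon''$ containing $x$, again using Proposition 9. The result differs from $u(x)$ by at most $CM\epsilon''+(\epsilon'')^{-d/2}\|\Phi c-u\|_{L^2}$. Choose first $\epsilon''$ and then $N$ to make this less than $2^{-n-1}$. ∎

### Proof (Theorem 13)

Uniform ellipticity gives $\mathbb P(\tau>t)\le Ce^{-ct}$ in every mode. So the truncation of $T$ in line 1 costs at most $2^{-n-4}$. Assume from now on that $0<T\le C(n+1)$.

**Evaluation of $u_k$.** Suppose that the $u_{j-1}(q,\cdot)$ are tame, with certificates $\Delta_q$ independent of $s$ and $\lambda$. By Fubini's theorem, almost every $v$ satisfies $\Delta_{q_i}(J_i(\pi(x))+v)\ne0$ for almost every $x$, for all modes and branches.

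The set of such $v$ is semialgebraic of polynomial size. So a rational $v_j$ in it with $\|v_j\|\le\eta$ can be found in polynomial time. Lemma 8 shows that $V\cdot(g_j\circ\pi)$ is tame. Proposition 12 shows that $u_j$ is tame, again with certificates independent of $s$ and $\lambda$. After $k$ rounds we can evaluate $u_k(q_0,x_0)$ in polynomial time.

**Inversion.** By $k$ applications of Lemma 11, $u_k(q_0,x_0)$ is holomorphic for $s\in S$ and for $\lambda$ in a fixed complex neighbourhood of $\Lambda$. It is bounded there by $(|s|/\eta)^C$.

For real $\lambda$, formula (3) equals $\mathbb P(\widetilde\Theta\le T)$. To see this, write a sufficiently high antiderivative of that distribution function as a Bromwich integral, move the contour to $\mathcal C$, and differentiate.

Formula (3) also shows that $\widetilde G(T',\lambda)$ is holomorphic for $|T'-T|\le T/10$ and for $\lambda$ in that neighbourhood. It is bounded there by

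$$M=\big(e^T(1+1/T)/\eta\big)^C.$$

For real arguments with $\lambda\in\Lambda$, its values lie in $[0,1]$. The two-constants theorem and Cauchy's estimate therefore give

$$|\partial_{T'}\widetilde G|\le CT^{-1}\log M\quad\text{on }[0.95\,T,\ 1.05\,T].\tag{10}$$

**The softening error.** Choose smooth functions $\psi_\pm$, supported in $[-1,T+1]$ and with $C^3$ norm $O(\epsilon^{-3})$, such that on $[0,\infty)$

$$\mathbf 1_{[0,T-\epsilon]}\le\psi_-\le\mathbf 1_{[0,T]}\le\psi_+\le\mathbf 1_{[0,T+\epsilon]}.$$

The Fourier transform of $e^{s_0t}\psi_\pm(t)$ is bounded by $Ce^{CT}\epsilon^{-3}(1+|\xi|)^{-3}$. Fourier inversion and Proposition 10 on the line $\operatorname{Re}s=s_0$ give

$$|\mathbb E\psi_\pm(\Theta)-\mathbb E\psi_\pm(\widetilde\Theta)|\le Ce^{CT}\epsilon^{-3}\eta^\alpha.$$

Take $\epsilon=\eta^{\alpha/4}$. With (10) we obtain, uniformly in $\lambda\in\Lambda$,

$$|\mathbb P_\lambda(\Theta\le T)-\widetilde G(T,\lambda)|\le C\eta^{\alpha/4}\big(e^{CT}+T^{-1}\log M\big).$$

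This is at most $2^{-n-4}$ for a suitable polynomial value of $\log(1/\eta)$.

**Quadrature.** The contour can be truncated at $|s|=4s_0+K/T$ with error $2^{-N}$, for any prescribed polynomial $N$. Cut the remaining part into polynomially many segments of length comparable to $c|s|$. On the discs required by (H), the integrand is holomorphic and bounded by $2^{\mathrm{poly}}$. So polynomially many evaluations at points of $\mathbb Q(i)$ give $\widetilde G(T,\lambda)$, for rational $\lambda$, to any polynomial number of digits.

**Parameters.** Cut $\Lambda$ into a fixed number of small boxes, and apply (H) in each coordinate. This gives a piecewise polynomial with rational coefficients and of polynomial size that is within $2^{-n-4}$ of $\widetilde G(T,\cdot)$ on $\Lambda$.

Proposition 9 computes the moments of the density of $\lambda_R$ on each box. Integrating over $\lambda_R$ therefore gives a piecewise polynomial in $\lambda_Z$, with a further uniform error of at most $2^{-n-4}$. Quantifier elimination gives its infimum and supremum over $Z$ within $2^{-n-4}$.

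The five errors add up to less than $2^{-n-1}$, so the returned intervals contain the required values. ∎

### Proof (Corollaries 14 and 15)

For Corollary 14, scale $\Omega$ into $\frac12B$ and take Brownian motion as the flow, with $k=1$, $\kappa_0=g$ and $T=\infty$. The reachability probability is $\mathbb E_x\,g(X_\tau)$, which is the Perron solution.

For Corollary 15, compute for each $f$ a rational polynomial $\tilde f$ with $f\le\tilde f\le f+\delta$. These polynomials define a closed semialgebraic set $\widetilde U$ of size $\mathrm{poly}(\log\frac1\delta)$, with $U\subseteq\widetilde U\subseteq U^\delta$. If the initial state lies in $\widetilde U$, return 1. Otherwise apply Theorem 13 with invariant $\frac12B\setminus\widetilde U$, $\kappa_0=\mathbf 1_{\widetilde U}$ and $k=1$. ∎

### Proof (Proposition 16)

We count the satisfying assignments of a CNF formula in $m$ variables, taking $T=\infty$.

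For the first claim, start Brownian motion at the centre of $\frac12B\subset\mathbb R^m$. Let $\kappa_0(y)$ be the truth value of the formula on the signs of the coordinates of $y$. By symmetry, the reachability probability is the fraction of satisfying assignments.

For the second claim, let every invariant be $(0,\frac13)^2$. Encode a string $a_1\ldots a_m$ by the abscissa $\frac13(0.a_1\ldots a_m1)_2$. Deleting the first bit and appending a prescribed bit is a piecewise affine map of slope 2, and the deleted bit can be recorded in the mode.

Start with the zero string. The first $m$ jumps append independent fair bits. The system then rotates the string through all $m$ positions once for each clause, and finally jumps to *unsafe* if every clause was satisfied. This takes polynomially many modes and a polynomial number $k\ge m$ of jumps.

Place the initial state and every reset at height $2^{-10k}$ above the bottom side. Wherever the prescribed reset is undefined or leaves the square, reset to its centre instead. Each exit occurs on the bottom side, within $2^{-5k}$ of the current abscissa, except with probability $O(2^{-5k})$. The accumulated error is then at most $2^{k+1}2^{-5k}$, so all bits are read correctly.

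The reachability probability therefore differs from the fraction of satisfying assignments by $O(k2^{-5k})$. In both reductions, for large $m$, an enclosure with $n=m+3$ determines the count. ∎
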